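\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Gs}{\mathcal G_\ast}
\newcommand{\Gss}{\mathcal G_{\ast\ast}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

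\title{Potential Games on Unimodular Random Graphs\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuman and Tuschmann proved that in smooth potential games on unimodular random graphs of bounded degree, minimizers of the potential and quenched Nash equilibria agree under two convexity assumptions. We extend their theorem to unbounded degrees and nonsmooth costs, and we determine on which graphs convexity is needed. Call an action rule $k$-stable if no $k$ players can lower the potential by a joint deviation, and a ground state if it is $k$-stable for all $k$. For each $k$, we characterize the unimodular measures on which minimizers are $k$-stable in every potential game. In particular, minimizers are always Nash equilibria if and only if no automorphism maps a vertex to a neighbor, and always ground states if and only if the automorphism group has a strict fundamental domain. In the converse direction, the largest possible excess potential of a $k$-stable rule is exactly one half of an isoperimetric constant of the measure. As a result, minimizers and ground states coincide in all games with integrable interactions precisely when the random graph is amenable and has a strict fundamental domain.
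\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A14, 91A43, 05C80
\item[Keywords:] network games, potential games, unimodular measures, ground states, amenability, strict fundamental domain
\end{description}

\section{Introduction}

In a network game, the players occupy the vertices of a graph, and the cost of each player depends on the actions of its neighbors. When the network is large and sparse, it is convenient to replace it by its local weak limit \cite{AS04,BS01}, which is a unimodular random graph \cite{AL07}. Neuman and Tuschmann \cite{NTa} developed this approach for games with contractive best responses, and then in \cite{NT} for the potential games of Monderer and Shapley \cite{MS96}.

The model of \cite{NT} describes the whole population by one action rule, which assigns an action to each isomorphism class of rooted graphs. The potential $\Phi$ of a rule is the expected contribution of the root. The main theorem of that paper (\cite{NT}, Theorem~3.5) assumes bounded degrees and Lipschitz gradients. It states that minimizers of $\Phi$ are quenched Nash equilibria if every cost is convex in the player's own action, and that the converse holds if $\Phi$ is convex as well.

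In a finite potential game, a profile that minimizes the potential is an equilibrium without any convexity. An action rule, however, cannot move one player without moving all players in the same orbit of the automorphism group. A profitable deviation by one player, or by a small coalition, may therefore go undetected by $\Phi$. Our first question is:
\begin{center}
\emph{On which random graphs are minimizers stable in every potential game?}
\end{center}
Without convexity, a Nash equilibrium need not minimize the potential even when there are two players. The natural remedy is to allow deviations by finite coalitions. Profiles that resist all of them are known in statistical mechanics as ground states. Our second question is:
\begin{center}
\emph{How far from minimal can the potential be if no $k$ players can lower it?}
\end{center}

Parts of this picture are classical. On $\Z^d$, an invariant measure is carried by ground states if and only if it minimizes the energy per site among invariant measures (see \cite{Sch70} and \cite{EFS93}, Appendix~B). The corresponding principle at positive temperature extends to amenable groups with a random environment \cite{BGMT20} and fails on trees \cite{BPS95}. Jonasson and Steif \cite{JS99} characterized nonamenable groups through the Ising model in an external field, and our extremal games are zero-temperature versions of that model. In these variational principles the competitors are random, so the obstruction caused by automorphisms does not appear. That obstruction was studied for finite symmetric games by Emmons et al.\ \cite{EOCCR22}, who showed that optimal symmetric mixed profiles in common-payoff games are Nash equilibria; see \cite{BHR13} for a related reduction to orbits in graphical models. For finite graphs and nonnegative rewards, multiplicative guarantees for profiles that no $k$ agents can improve are given in \cite{PT07,V11}. The geometry of the network also governs better-response paths \cite{BT16} and the efficiency of local coordination, which Hutchcroft, Rospuskova and Tamuz \cite{HRT26} tie to amenability.

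We answer both questions for every unimodular measure and every coalition size. Section~\ref{sec:model} describes the model and the two geometric notions in the answers. The first, which we call $k$-foldability, is a condition on the automorphism group. The second is an isoperimetric constant $\iota_k$, a weighted form of the fractional splitting value of Lov\'asz \cite{Lov17}.

The results are stated in Section~\ref{sec:results}. Theorem~\ref{thm:convex} extends both implications of \cite{NT} to arbitrary degrees. The first implication needs no smoothness, and the second needs only a weak condition on the interaction. Theorem~\ref{thm:forward} shows that minimizers are $k$-stable in every game if and only if the graph is almost surely $k$-foldable. Theorem~\ref{thm:gap} shows that the worst excess potential of a $k$-stable rule equals $\iota_k/2$. Theorem~\ref{thm:main} combines the two and identifies the measures on which minimizers and ground states always coincide. Section~\ref{sec:examples} contains examples, and the proofs are given in Sections~\ref{sec:proofs-props}--\ref{sec:proof-gap}.

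\section{Model Setup}\label{sec:model}

We first fix notation for unimodular random graphs. We then define the game and its stability notions, and finally introduce the two geometric conditions.

\subsection{Unimodular random graphs}

Graphs are simple, connected and locally finite. Their vertices may carry marks from a fixed Polish space, which isomorphisms must preserve; the setting of \cite{NT} is that of a single mark. We write $u\sim v$ for adjacency and $V_r(v)$ for the set of vertices within distance $r$ of $v$. For $A\subset V(G)$, let $E(A)$ be the set of edges with both endpoints in $A$, and $\partial A$ the set of edges with exactly one.

Let $\mathcal G_m$ be the standard Borel space of isomorphism classes $[G,v_1,\dots,v_m]$ of graphs with $m$ ordered roots, and put $\Gs=\mathcal G_1$ and $\Gss=\mathcal G_2$. For a function $q$ on $\Gs$ we write $q_v=q([G,v])$ and, if $q$ is real-valued, $q(A)=\sum_{v\in A}q_v$. For a function $c$ on $\Gss$ we write $c_{uv}=c([G,u,v])$.

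Throughout, $\mu$ is a probability measure on $\Gs$, and $\E$ denotes integration of $[G,o]$ against $\mu$. We assume that $\mu$ is unimodular, meaning that it satisfies the mass-transport principle
\begin{equation}\label{eq:MTP}
\E\sum_{v\in V(G)}\tau_{ov}=\E\sum_{v\in V(G)}\tau_{vo}
\quad\text{for all Borel }\tau:\Gss\to[0,\infty].
\end{equation}
The same identity holds for signed $\tau$ with $\E\sum_v|\tau_{ov}|<\infty$. A property that holds almost surely at the root holds almost surely at every vertex (\cite{AL07}, Lemma~2.3), and we use this without further mention. No bound or moment condition is imposed on the degrees unless stated.

A percolation on $\mu$ is a unimodular random rooted graph with a distinguished edge set $\omega$, whose law becomes $\mu$ when $\omega$ is forgotten. We call $\mu$ \emph{amenable}, or hyperfinite, if there are percolations $\omega_n$ with only finite clusters such that the probability that $\omega_n$ contains all edges at the root tends to one (compare \cite{AL07}, Section~8).

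The \emph{type} of a vertex $v$ is the class $[G,v]$. Two vertices, or two edges, are \emph{equivalent} if an automorphism maps one to the other. For vertices we write $u\simeq v$. The group $\Aut(G)$ is locally compact, and vertex stabilizers are compact and open. Fix a left Haar measure on it. Let $s_u$ be the measure of the stabilizer of $u$, and $s_{uv}$ the measure of the subgroup fixing both $u$ and $v$. If $n(u,v)$ is the number of vertices $v'$ with $[G,u,v']=[G,u,v]$, then counting cosets gives
\begin{equation}\label{eq:haar}
s_{uv}=\frac{s_u}{n(u,v)}=\frac{s_v}{n(v,u)}.
\end{equation}
Only ratios of these numbers will matter. By \eqref{eq:haar}, the ratios are rational and depend on the rooted graph in a Borel way.

\subsection{The potential network game}

The action set $K$ is a nonempty Borel subset of a separable real Hilbert space $H$. Given Borel functions $f:\Gs\times K\to\R$ and $h:\Gss\times K\times K\to\R$, the cost of player $v$ under a profile $z\in K^{V(G)}$ is
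\[
J_v(z):=f_v(z_v)+\sum_{u\sim v}h_{vu}(z_v,z_u).
\]

\begin{definition}
A \emph{potential game} consists of $K,f,h$ and a Borel function $\psi:\Gss\times K\times K\to\R$ such that, almost surely, for all $u\sim v$ and $a,a',b\in K$,
\begin{equation}\label{eq:potential}
\psi_{uv}(a,b)=\psi_{vu}(b,a),\qquad
\psi_{uv}(a,b)-\psi_{uv}(a',b)=h_{uv}(a,b)-h_{uv}(a',b).
\end{equation}
An \emph{action rule} is a Borel map $x:\Gs\to K$. The set $\cK$ of admissible rules consists of those with
\[
\E\Big[\|x_o\|_H^2+|f_o(x_o)|+\sum_{v\sim o}|\psi_{ov}(x_o,x_v)|\Big]<\infty.
\]
\end{definition}

Fix a rule $x$. The effect of a unilateral deviation, and the interaction between two adjacent deviations, are measured by
\begin{align}
r_v(a)&:=J_v(a,x_{-v})-J_v(x)
=f_v(a)-f_v(x_v)+\sum_{u\sim v}\big(\psi_{vu}(a,x_u)-\psi_{vu}(x_v,x_u)\big),\label{eq:r}\\
\delta_{uv}(a,b)&:=\psi_{uv}(a,b)-\psi_{uv}(a,x_v)-\psi_{uv}(x_u,b)+\psi_{uv}(x_u,x_v).\label{eq:delta}
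\end{align}
Note that $\delta_{uv}(a,b)=\delta_{vu}(b,a)$, and that this vanishes if $a=x_u$ or $b=x_v$. When a finite coalition $A$ switches to $a\in K^A$, the formal sum of $f$ over all vertices and $\psi$ over all edges changes by
\begin{equation}\label{eq:Delta}
\Delta_A(a):=\sum_{v\in A}r_v(a_v)+\sum_{uv\in E(A)}\delta_{uv}(a_u,a_v).
\end{equation}
If the members of $A$ move one at a time, in any order, then $\Delta_A(a)$ is also the sum of the changes in the movers' own costs.

\begin{definition}
Let $k\in\N\cup\{\infty\}$. A rule $x\in\cK$ is \emph{$k$-stable} if, almost surely, $\Delta_A(a)\ge0$ for all finite $A$ with $|A|\le k$ and all $a\in K^A$. A $1$-stable rule is a \emph{quenched Nash equilibrium}, as in \cite{NT}, and an $\infty$-stable rule is a \emph{ground state}. The \emph{$k$-regret} of $x$ is
\[
R^{x,k}_o:=\sup\big\{-\Delta_A(a):\ A\ni o\text{ finite and connected},\ |A|\le k,\ a\in K^A\big\}\in[0,\infty].
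\]
\end{definition}

The sets $\{R^{x,k}>t\}$ are analytic, so $R^{x,k}$ agrees almost everywhere with a Borel function. Since $\Delta_A$ is additive over the connected components of $A$, a rule is $k$-stable if and only if its $k$-regret vanishes almost surely.

The following condition is used only to pass from equilibria to minimizers. Example~\ref{ex:canopy} shows that it cannot be omitted there.

\begin{assumption}\label{ass:mixed}
For all $x,y\in\cK$ we have $\E\sum_{v\sim o}|\psi_{ov}(y_o,x_v)|<\infty$.
\end{assumption}

\begin{remark}\label{rem:NT}
The games of \cite{NT}, under Assumptions~2.5 and~2.10 there, belong to this framework. Replacing their $\psi_{uv}(a,b)$ by $\frac12(\psi_{uv}(a,b)+\psi_{vu}(b,a))$ gives \eqref{eq:potential} and, by \eqref{eq:MTP}, does not change the potential. The quadratic growth bounds in the proof of their Proposition~3.1 show that $\cK$ consists of all square-integrable $K$-valued rules and that Assumption~\ref{ass:mixed} holds.
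\end{remark}

\subsection{Foldability and isoperimetric constants}

The first condition says that every small coalition is a weighted combination of coalitions whose deviations an action rule can imitate.

\begin{definition}\label{def:fold}
A set $T\subset V(G)$ is \emph{strict} if no two of its vertices are equivalent, and every edge whose endpoints are both equivalent to vertices of $T$ is equivalent to an edge in $E(T)$. A \emph{strict fundamental domain} is a strict set that meets every vertex orbit. For $k\in\N\cup\{\infty\}$, the graph $G$ is \emph{$k$-foldable} if for every finite $A$ with $|A|\le k$ there are numbers $\lambda_T\ge0$, indexed by the nonempty strict subsets $T$ of $A$, such that
\begin{equation}\label{eq:fold}
\sum_{T\ni v}\lambda_T=s_v\quad(v\in A),\qquad
\sum_{T\ni u,v}\lambda_T=s_{uv}\quad(uv\in E(A)).
\end{equation}
\end{definition}

Strict fundamental domains are a standard notion in geometric group theory (see \cite{BH99}, Chapter~II.12). Subsets of strict sets are strict, and a set is strict as soon as its subsets of size at most two are. It suffices to check \eqref{eq:fold} for connected $A$, since solutions for the components of $A$ can be combined.

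\begin{proposition}\label{prop:fold}
Let $G$ be a graph.
\begin{enumerate}[label=(\roman*)]
\item $G$ is $1$-foldable if and only if no two neighbors are equivalent.
\item $G$ is $2$-foldable if and only if, in addition, any two edges joining the same pair of orbits are equivalent.
\item $G$ is $\infty$-foldable if and only if it has a strict fundamental domain.
\item If all vertex stabilizers are trivial, then $G$ is $k$-foldable if and only if every finite connected set of at most $k$ vertices is strict.
\end{enumerate}
\end{proposition}

We turn to the second notion. An \emph{edge weight} is a Borel function $c:\Gss\to[0,\infty)$ with $c_{uv}=c_{vu}$ such that $\bar c_o:=\sum_{v\sim o}c_{ov}$ is integrable. We write $c(\partial A)$ for the total weight of $\partial A$. A \emph{$k$-weighting} assigns a number $w(A)\ge0$ to each finite nonempty $A\subset V(G)$ with $|A|\le k$. We require that $w(A)$ be a Borel function of the isomorphism class of $(G,A)$ and that $m^w_v:=\sum_{A\ni v}w(A)$ be bounded. Define
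\[
\cC(w):=\E\sum_{v\sim o}c_{ov}\sum_{A\ni o,\ A\not\ni v}w(A),
\qquad
\iota_k(c):=\inf\big\{\cC(w): w\text{ a $k$-weighting with }m^w\equiv1\big\}.
\]
Finally, call $q\in L^1(\mu)$ \emph{$k$-feasible} if, almost surely, $q(A)\le c(\partial A)$ for all finite $A$ with $|A|\le k$.

\begin{proposition}\label{prop:iota}
Let $c$ be an edge weight.
\begin{enumerate}[label=(\roman*)]
\item For $k\in\N\cup\{\infty\}$, we have $\iota_k(c)=\max\{\E q_o: q\text{ is $k$-feasible}\}$, and the maximum is attained by some $q$ with $|q|\le\bar c$.
\item $\iota_k(c)$ decreases to $\iota_\infty(c)$ as $k\to\infty$.
\item If $\mu$ is amenable, then $\iota_\infty(c)=0$. The converse holds if $c$ is positive on all edges.
\end{enumerate}
\end{proposition}

For $c\equiv1$ on graphings of bounded degree, Lov\'asz \cite{Lov17} developed the corresponding duality for finite $k$ and the link with hyperfiniteness. We need general weights and degrees, as well as $k=\infty$. Propositions~\ref{prop:fold} and~\ref{prop:iota} are proved in Section~\ref{sec:proofs-props}.

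\section{Main Results}\label{sec:results}

We begin with an exact formula for increments of the potential. We then treat convex games, and afterwards each of the two implications without convexity.

\subsection{The potential functional}

Following \cite{NT}, set
\[
\Phi(x):=\E\Big[f_o(x_o)+\frac12\sum_{v\sim o}\psi_{ov}(x_o,x_v)\Big],\qquad x\in\cK.
\]
A minimizer always means a minimizer of $\Phi$ over $\cK$. For a fixed rule $x$ and any profile $z$ on $G$, let
\[
g_v(z):=r_v(z_v)+\frac12\sum_{u\sim v}\delta_{vu}(z_v,z_u).
\]
This vanishes when $z_v=x_v$. The next identity takes the place of the first variation used in \cite{NT}.

\begin{proposition}\label{prop:increment}
Let $x,y\in\cK$ satisfy $\E\sum_{v\sim o}|\psi_{ov}(y_o,x_v)|<\infty$. Then $r_o(y_o)$ and $\sum_{v\sim o}|\delta_{ov}(y_o,y_v)|$ are integrable, and
\[
\Phi(y)-\Phi(x)=\E\, g_o(y).
\]
\end{proposition}

Proposition~\ref{prop:increment} is proved in Section~\ref{sec:proofs-props}.

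\subsection{Convex games}

\begin{theorem}\label{thm:convex}
Consider a potential game with convex action set $K$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, almost surely, $a\mapsto J_o(a,z_{-o})$ is convex on $K$ for every profile $z$. Then every minimizer is a quenched Nash equilibrium.
\item Suppose that Assumption~\ref{ass:mixed} holds, that $\cK$ and $\Phi$ are convex, and that for all $x,y\in\cK$, with $y^t:=x+t(y-x)$,
\begin{equation}\label{eq:flat}
\E\sum_{v\sim o}\delta_{ov}(y^t_o,y^t_v)^-=o(t)\quad\text{as }t\downarrow0,
\end{equation}
where $\delta^-=\max\{-\delta,0\}$. Then every quenched Nash equilibrium is a minimizer.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:convex} is proved in Section~\ref{sec:proof-convex}.

\begin{remark}
In the setting of \cite{NT}, the gradient $\nabla_1h$ is $L_h$-Lipschitz, which gives $|\delta_{uv}(a,b)|\le L_h\|a-x_u\|_H\|b-x_v\|_H$. With bounded degrees, the left-hand side of \eqref{eq:flat} is then $O(t^2)$. By Remark~\ref{rem:NT}, Theorem~\ref{thm:convex} therefore contains both implications between minimizers and equilibria in \cite{NT}, Theorem~3.5. The variational inequality in that theorem is the first-order form of the Nash condition, and we do not use it because our costs need not have gradients.
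\end{remark}

\subsection{From minimizers to equilibria}

Call a potential game \emph{quadratic} if $K$ is a polytope in some $\R^m$, the functions $f_v$ and $\psi_{uv}=h_{uv}$ are polynomials of degree at most two with bounded coefficients, and $\sum_{v\sim o}\sup_{K\times K}|\psi_{ov}|$ is bounded. Call it \emph{bilinear} if, moreover, $f_v$ is linear and $\psi_{uv}$ is bilinear. In a quadratic game every rule is admissible and Assumption~\ref{ass:mixed} holds.

\begin{theorem}\label{thm:forward}
For $k\in\N\cup\{\infty\}$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $G$ is $k$-foldable for $\mu$-a.e.\ $[G,o]$.
\item In every potential game, every minimizer is $k$-stable.
\item In every quadratic game, every minimizer is $k$-stable.
\end{enumerate}
For $k\ge2$, one may replace ``quadratic'' by ``bilinear'' in (iii). If (i) holds, $k$ is finite and all degrees are at most $D$, then in every potential game
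\begin{equation}\label{eq:lower}
\E R^{x,k}_o\le(D+1)^{3k}\Big(\Phi(x)-\inf_{\cK}\Phi\Big),\qquad x\in\cK.
\end{equation}
\end{theorem}

Theorem~\ref{thm:forward} is proved in Section~\ref{sec:proof-forward}. Together with Proposition~\ref{prop:fold}(i), it shows that the convexity assumption in Theorem~\ref{thm:convex}(i) can be dropped exactly when, almost surely, no two neighbors are equivalent.

\subsection{From equilibria to minimizers}

\begin{theorem}\label{thm:gap}
Let $k\in\N\cup\{\infty\}$ and let $c$ be an edge weight.
\begin{enumerate}[label=(\roman*)]
\item Consider a potential game satisfying Assumption~\ref{ass:mixed}. Let $x,y\in\cK$ be such that $\delta_{uv}(y_u,y_v)\ge-c_{uv}$ on all edges, almost surely. Then
\begin{equation}\label{eq:upper}
\Phi(x)-\Phi(y)\le\E R_o^{x,k}+\tfrac12\iota_k(c).
\end{equation}
\item There is a potential game with $K=[0,1]$ that satisfies Assumption~\ref{ass:mixed}, has $|\delta_{uv}|\le c_{uv}$ for all actions, and has a $k$-stable rule $x$ with
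\[
\Phi(x)-\min_{\cK}\Phi=\tfrac12\iota_k(c).
\]
The game can be chosen with $f_v$ linear and $\psi_{uv}$ bilinear, or alternatively with $f_v$ linear and $\psi_{uv}$ convex.
\end{enumerate}
\end{theorem}

Thus $\frac12\iota_k(c)$ is the exact worst-case excess potential of a $k$-stable rule among games with $|\delta|\le c$. Combining the two directions gives the convexity-free counterpart of the main theorem of \cite{NT}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a unimodular measure, and consider all potential games on $\mu$ that satisfy Assumption~\ref{ass:mixed}.
\begin{enumerate}[label=(\roman*)]
\item Minimizers are ground states in all these games if and only if $G$ almost surely has a strict fundamental domain.
\item Ground states are minimizers in all these games if and only if $\mu$ is amenable.
\end{enumerate}
Hence minimizers and ground states coincide in all these games if and only if both conditions hold. If either condition fails, they already differ in a bilinear game.
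\end{theorem}

Theorems~\ref{thm:gap} and~\ref{thm:main} are proved in Section~\ref{sec:proof-gap}.

\begin{remark}
For bounded degrees, bilinear games satisfy Assumptions~2.10 and~3.4 of \cite{NT}. Both geometric conditions are therefore necessary even for smooth games that are convex in the own action. The two games in Theorem~\ref{thm:gap}(ii) also show that on every nonamenable $\mu$, neither convexity of $\Phi$ nor \eqref{eq:flat} can be dropped from Theorem~\ref{thm:convex}(ii), even if Nash equilibria are replaced by ground states.
\end{remark}

\begin{remark}
We do not assert that minimizers exist, and \eqref{eq:lower} and \eqref{eq:upper} do not require them. Suppose that $\mu$ has bounded degrees and satisfies both conditions of Theorem~\ref{thm:main}, and that $f$ and $\psi$ are bounded. The two inequalities and Proposition~\ref{prop:iota} then show that $\Phi(x^n)\to\inf_\cK\Phi$ if and only if $\E R_o^{x^n,k}\to0$ for every finite $k$.
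\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Graphs}

\begin{example}[Transitive graphs]
A transitive graph with an edge is not $1$-foldable. If it is unimodular, then functions on $\Gs$ are almost surely constant, and Proposition~\ref{prop:iota}(i) gives
\[
\iota_k(1)=\inf\big\{|\partial A|/|A|: A\text{ finite},\ 1\le|A|\le k\big\}.
\]
Consider games with $|\delta|\le1$. On $\Z^d$ with $k=n^d$, cubes are optimal, so the worst excess potential of a $k$-stable rule is $d/n$. On the $D$-regular tree it is $(D-2)/2+1/k$, which stays bounded away from zero when $D\ge3$.
\end{example}

\begin{example}[Subdivisions]
Subdivide each edge of $\Z^2$ once. The resulting graph has two vertex orbits and one edge orbit, so the endpoints of any edge form a strict fundamental domain. Randomly shifted boxes show that its unimodular measure is amenable, so both conditions of Theorem~\ref{thm:main} hold. The subdivided $D$-regular tree, $D\ge3$, has a strict fundamental domain for the same reason. It is not amenable: on a tree $q_v=\deg(v)-2$ is $\infty$-feasible for $c\equiv1$, and here the mean degree is $4D/(D+2)>2$. Together with the previous example, this shows that the two conditions are independent.
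\end{example}

\begin{example}[Periodic and random marks]
Mark each $v\in\Z$ by its residue modulo $n\ge3$, and choose the root uniformly from one period. The automorphisms are the translations by multiples of $n$, and an interval is strict exactly when it has fewer than $n$ vertices. By Proposition~\ref{prop:fold}(iv), this graph is $(n-1)$-foldable but not $n$-foldable, so the condition in Theorem~\ref{thm:forward} does depend on $k$. At the other extreme, independent uniform marks destroy all automorphisms of any graph. Every minimizer among rules that may use these marks is then a ground state.
\end{example}

\subsection{Games}

\begin{example}[Nonsmooth costs and unbounded degrees]
Assume $\E\deg(o)<\infty$, as for the Poisson Galton--Watson tree. Let $K=[0,1]$, let $f$ be bounded and convex in the action, and let $\psi_{uv}(a,b)=h_{uv}(a,b)=|a-b|^p$ with $p>1$. Then $\delta_{ov}(y_o^t,y_v^t)/t$ is bounded and tends to zero, so \eqref{eq:flat} holds by dominated convergence. By Theorem~\ref{thm:convex}, minimizers and quenched Nash equilibria coincide.
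\end{example}

\begin{example}[Assumption~\ref{ass:mixed} is needed]\label{ex:canopy}
The canopy tree, the local weak limit of finite binary trees, is amenable. If $v$ is the parent of $u$, let $\theta_{uv}=-\theta_{vu}$ be the number of descendants of $u$, including $u$. Then $\sum_{v\sim u}\theta_{uv}=1$. Take $K=[0,1]$, $f_v(a)=-a/2$ and $\psi_{uv}(a,b)=h_{uv}(a,b)=\theta_{uv}(a-b)$. For $x\equiv0$ we have $r_v(a)=a/2$ and $\delta\equiv0$, so $x$ is a ground state. Yet $y\equiv1$ is admissible and $\Phi(y)=-1/2<\Phi(x)$.
\end{example}

\section{Proofs of Propositions~\ref{prop:fold}, \ref{prop:iota} and \ref{prop:increment}}\label{sec:proofs-props}

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
(i) For $A=\{v\}$, \eqref{eq:fold} is solvable exactly when $\{v\}$ is strict, that is, when $v$ has no equivalent neighbor.

(ii) The stated condition says that the endpoints of every edge form a strict set. This is necessary, because for $A=\{u,v\}$ with $u\sim v$ we need $\lambda_A=s_{uv}>0$. It is sufficient, because we can then take $\lambda_{\{u\}}=s_u-s_{uv}$ and $\lambda_{\{v\}}=s_v-s_{uv}$, which are nonnegative.

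(iii) Let $\Omega$ be a strict fundamental domain and $A$ a finite set. For $\sigma\in\Aut(G)$, the set $T_\sigma:=A\cap\sigma^{-1}\Omega$ is strict. For nonempty $T$, let $\lambda_T$ be the Haar measure of $\{\sigma:T_\sigma=T\}$. The set $\{\sigma:\sigma v\in\Omega\}$ is a left coset of the stabilizer of $v$, since $\Omega$ contains exactly one vertex equivalent to $v$. For $u\sim v$, the set $\{\sigma:\sigma u,\sigma v\in\Omega\}$ is nonempty by strictness, and so it is a left coset of the subgroup fixing $u$ and $v$. This gives \eqref{eq:fold}.

Conversely, let $G$ be $\infty$-foldable. Fix a vertex $o$ and take a solution of \eqref{eq:fold} for $A=V_r(o)$. For $v\in V_{r-1}(o)$ and $u\sim v$, let $N$ be the set of vertices $u'$ with $[G,v,u']=[G,v,u]$. By \eqref{eq:haar},
\[
\sum_{T\ni v}\lambda_T\,|T\cap N|=\sum_{u'\in N}s_{vu'}=s_v=\sum_{T\ni v}\lambda_T.
\]
A strict set contains at most one vertex of $N$. Hence every $T\ni v$ with $\lambda_T>0$ contains exactly one. Choose $T_r\ni o$ with positive weight, and let $\Omega$ be a pointwise subsequential limit of the sets $T_r$ as $r\to\infty$. Then $\Omega$ is strict and contains $o$. Since each set $N$ is finite, every neighbor of a vertex of $\Omega$ is equivalent to a vertex of $\Omega$. As $G$ is connected, $\Omega$ meets every orbit.

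(iv) Here we may take $s_v=s_{uv}=1$. By \eqref{eq:fold}, a set $T$ of positive weight that contains $v$ contains all neighbors of $v$ in $A$. For connected $A$ this forces $T=A$, so $A$ is strict. Conversely, if $A$ is strict, take $\lambda_A=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iota}]
We start with two facts about a $k$-weighting $w$. First, for $q\in L^1(\mu)$,
\begin{equation}\label{eq:weak}
\cC(w)-\E[q_om^w_o]=\E\sum_{A\ni o}w(A)\,\frac{c(\partial A)-q(A)}{|A|}.
\end{equation}
This is \eqref{eq:MTP} for the absolutely integrable transport
\[
\tau_{uv}=\sum_{A\ni u,v}\frac{w(A)}{|A|}\Big(\sum_{u'\sim u,\ u'\notin A}c_{uu'}-q_u\Big).
\]
Second,
\begin{equation}\label{eq:repair}
\iota_k(c)\le\cC(w)+\E\big[\bar c_o\,|1-m^w_o|\big].
\end{equation}
To see this, let $p_v=1/\max\{1,m^w_v\}$. Distribute the weight of each set $A$ over its subsets, according to the law obtained by keeping each $v\in A$ independently with probability $p_v$, and discard the empty set. The new weighting has total weight $\min\{1,m_v^w\}$ at $v$. The weight of the sets that contain $o$ but not $v$ has grown by at most $(1-p_v)m^w_v=(m_v^w-1)^+$. By \eqref{eq:MTP}, the cost has grown by at most $\E[\bar c_o(m^w_o-1)^+]$. Now add weight $(1-m_v^w)^+$ to each singleton $\{v\}$. This makes the total weight one at every vertex and costs $\E[\bar c_o(1-m_o^w)^+]$, which proves \eqref{eq:repair}.

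(i) By \eqref{eq:weak}, every $k$-feasible $q$ has $\E q_o\le\iota_k(c)$. For the reverse inequality, let $X=\{q\in L^1(\mu):|q|\le\bar c\}$. This set is convex, and weakly compact by the Dunford--Pettis theorem. The $k$-weightings form a convex cone. The function
\[
L(q,w):=\E q_o+\cC(w)-\E[q_om_o^w]
\]
is affine in each variable and weakly continuous in $q$. Fan's minimax theorem (\cite{Fan53}, Theorem~2), which requires compactness and continuity in only one variable, and \eqref{eq:repair} give
\[
\max_{q\in X}\inf_wL(q,w)=\inf_w\max_{q\in X}L(q,w)
=\inf_w\Big(\cC(w)+\E\big[\bar c_o|1-m^w_o|\big]\Big)\ge\iota_k(c).
\]
Let $q$ attain the maximum on the left. Then $\E q_o=L(q,0)\ge\iota_k(c)$.

Suppose that $q$ is not $k$-feasible. Then there are $r,M\in\N$ such that, with positive probability, the root lies in a set $A$ with the following properties: $|A|\le k$, $q(A)>c(\partial A)$, the diameter of $A$ in $G$ is at most $r$, and $|V_r(v)|\le M$ for all $v\in A$. Let $w$ be the indicator of this family of sets. Then $m^w\le2^M$, and \eqref{eq:weak} is strictly negative. Hence $L(q,tw)\to-\infty$ as $t\to\infty$, which contradicts the choice of $q$.

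(ii) Clearly $\iota_k(c)$ is nonincreasing in $k$ and at least $\iota_\infty(c)$. Let $w$ be an $\infty$-weighting with $m^w\equiv1$, and let $w_k$ be its restriction to sets of size at most $k$. Then $\cC(w_k)\le\cC(w)$ and $m^{w_k}\uparrow1$. By \eqref{eq:repair} and dominated convergence, $\lim_k\iota_k(c)\le\cC(w)$.

(iii) Let $\omega_n$ witness amenability, let $C_n$ be the cluster of the root, and let $q$ be $\infty$-feasible. Averaging over clusters by the mass-transport principle gives
\[
\E q_o=\E\frac{q(C_n)}{|C_n|}\le\E\frac{c(\partial C_n)}{|C_n|}=\E\sum_{v\sim o}c_{ov}\one_{\{v\notin C_n\}}\longrightarrow0,
\]
because $\bar c_o$ is integrable. By (i), $\iota_\infty(c)=0$.

For the converse we use a rounding in the style of \cite{KT02}. Let $m^w\equiv1$. Give each finite set $A$ an independent exponential clock of rate $w(A)$, and let each vertex choose the first set containing it whose clock rings. Let $\omega$ consist of the edges whose endpoints choose the same set. The construction does not use the root, so $\omega$ is a percolation, and its clusters are finite. An edge $uv$ is absent exactly when the first set to ring among those meeting $\{u,v\}$ contains only one endpoint. These sets have total rate at least one, so this has probability at most the total weight of the sets containing exactly one of $u,v$. By \eqref{eq:MTP}, $\E\sum_{v\sim o}c_{ov}\one_{\{ov\notin\omega\}}\le2\cC(w)$. Thus, for every $\eps>0$, the probability that some edge at the root is absent is at most
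\[
\mu\big(c_{ov}<\eps\text{ for some }v\sim o\big)+2\cC(w)/\eps.
\]
If $c$ is positive on edges and $\iota_\infty(c)=0$, this can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:increment}]
By the symmetry of $\psi$ and \eqref{eq:MTP}, the sums $\sum_{v\sim o}\psi_{ov}(y_o,x_v)$ and $\sum_{v\sim o}\psi_{ov}(x_o,y_v)$ are both absolutely integrable and have the same expectation. The integrability claims follow. By \eqref{eq:r} and \eqref{eq:delta},
\begin{align*}
g_o(y)&=f_o(y_o)-f_o(x_o)+\frac12\sum_{v\sim o}\big(\psi_{ov}(y_o,y_v)-\psi_{ov}(x_o,x_v)\big)\\
&\quad+\frac12\sum_{v\sim o}\big(\psi_{ov}(y_o,x_v)-\psi_{ov}(x_o,y_v)\big).
\end{align*}
The first line has expectation $\Phi(y)-\Phi(x)$, and the second has expectation zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{sec:proof-convex}

We first prove three lemmas, which are used again in Section~\ref{sec:proof-forward}. They show how to change a rule on finitely many types at a time.

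We rely on the following facts from descriptive set theory. A countable-to-one Borel map between standard Borel spaces has a Borel image and a Borel section (\cite{Kec95}, Theorem~18.10). An arbitrary Borel map has a universally measurable image and section (\cite{Kec95}, Theorems~18.1 and~21.10), so the section is Borel after removal of a null set. A locally finite Borel graph has a proper Borel coloring with countably many colors, and $d+1$ colors suffice if its degrees are at most $d$ (\cite{KST99}, Section~4).

The first lemma is the familiar fact that $\Aut(G)$ is almost surely unimodular.

\begin{lemma}\label{lem:unimod}
Almost surely, $s_u=s_v$, and hence $n(u,v)=n(v,u)$, whenever $u\simeq v$.
\end{lemma}

\begin{proof}
Fix $r$. Let $u$ send mass $1/|V_r(u)|$ to every $v\in V_r(u)$ with $v\simeq u$ and $s_u>s_v$. Let $\mathcal E$ be the finite set of classes $[G,u,v]$ of such pairs with $u\simeq o$. The root sends mass $\sum_{\mathcal E}n(u,v)/|V_r(o)|\le1$ and receives $\sum_{\mathcal E}n(v,u)/|V_r(o)|$. By \eqref{eq:haar}, $n(u,v)>n(v,u)$ on $\mathcal E$. So \eqref{eq:MTP} forces $\mathcal E$ to be empty almost surely.
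\end{proof}

From now on we discard the exceptional graphs, so that the ratio $s_\xi/s_\eta$ is defined for any two types $\xi,\eta$ of the same graph. Let $d(\xi,\eta)$ be the least distance between a vertex of type $\xi$ and a vertex of type $\eta$, and let $d=\infty$ for types of different graphs. This satisfies the triangle inequality. Fix $k\in\N$, and call $B\subset\Gs$ \emph{separated} if $d(\xi,\eta)>2k$ for all distinct $\xi,\eta\in B$.

\begin{lemma}\label{lem:cells}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Up to a null set, $\Gs$ is a countable union of separated Borel sets. If all degrees are at most $D$, then $(D+1)^{2k}$ sets suffice.
\item Let $B$ be a separated Borel set. Let $\xi\mapsto[G,v_1,\dots,v_m]$ be a Borel map on $B$ such that $[G,v_1]=\xi$, $m=m(\xi)\le k$, and $\{v_1,\dots,v_m\}$ is connected. Call the set $C(\xi):=\{[G,v_i]:i\le m\}$ the cell of $\xi$. Then the cells are pairwise disjoint, and no edge joins types in different cells. If $\varphi$ is a Borel function that vanishes outside the cells and is nonnegative or integrable, then
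\begin{equation}\label{eq:cells}
\E\varphi_o=\int_B\ \sum_{\eta\in C(\xi)}\frac{s_\xi}{s_\eta}\,\varphi(\eta)\ \mu(d\xi).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), color the locally finite Borel graph that joins distinct types at distance at most $2k$, and note that $|V_r(v)|\le(D+1)^r$ under the degree bound.

In (ii), each cell lies within distance $k-1$ of its base point, which gives the first two claims. For types $\xi,\eta$ of the same graph, let $N(\xi,\eta)$ be the number of vertices of type $\eta$ at distance $d(\xi,\eta)$ from a given vertex of type $\xi$. It is finite and positive. It is the sum of $n(u,v)$ over the classes $[G,u,v]$ with $u$ of type $\xi$ and $v$ of type $\eta$ at this distance, while $N(\eta,\xi)$ is the sum of $n(v,u)$ over the same classes. By \eqref{eq:haar}, $N(\xi,\eta)/N(\eta,\xi)=s_\xi/s_\eta$.

Let $\varphi\ge0$. For $\xi\in B$ and $\eta\in C(\xi)$, let every vertex of type $\xi$ send mass $\varphi(\eta)/N(\eta,\xi)$ to every vertex of type $\eta$ at distance $d(\xi,\eta)$ from it. The root receives $\varphi_o$, and the expected mass that it sends is the right-hand side of \eqref{eq:cells}. The integrable case follows by linearity.
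\end{proof}

Fix a potential game and $x\in\cK$. Let $T$ be a finite set of pairwise inequivalent vertices and $a\in K^T$. Let $a^\ast$ be the profile that equals $a_v$ on the orbit of each $v\in T$ and agrees with $x$ elsewhere. Define
\[
S_T(a):=\sum_{v\in T}\frac{g_v(a^\ast)}{s_v},
\qquad
\gamma_o:=\sup_{T,a}\big(-s_o\,S_T(a)\big)\in[0,\infty],
\]
where the supremum is over all such $T$ that are connected, contain $o$ and have at most $k$ vertices, and over all $a\in K^T$. The sets $\{\gamma>t\}$ are analytic, so $\gamma$ is $\mu$-measurable.

The next lemma uses the classical device of making many distant local improvements at once, as in \cite{LR69}. Here it is applied to types instead of vertices.

\begin{lemma}\label{lem:improve}
For every separated Borel set $B$, we have $\int_B\gamma\,d\mu\le\Phi(x)-\inf_\cK\Phi$. In particular, $\gamma=0$ almost surely if $x$ is a minimizer.
\end{lemma}

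\begin{proof}
Fix $\eps\in(0,1)$ and let $\theta$ be a Borel version of $\min\{(1-\eps)\gamma,1/\eps\}$. Apply measurable selection to the map $\bigsqcup_{m\le k}\mathcal G_m\times K^m\to\Gs$ that retains the first root. On a Borel set $B'$ of full measure in $B\cap\{\theta>0\}$, we obtain a Borel choice of $[G,v_1,\dots,v_m]$ and $a$ such that $[G,v_1]=\xi$, the set $T=\{v_1,\dots,v_m\}$ is allowed in the definition of $\gamma$, and
\[
s_{v_1}S_T(a)<-\theta(\xi).
\]
For this choice put
\[
Z(\xi):=\sum_{v\in T}\frac{s_{v_1}}{s_v}\Big(\|a_v\|_H^2+|f_v(a_v)|+\sum_{u\sim v}\big(|\psi_{vu}(a_v,x_u)|+|\psi_{vu}(a_v,a^\ast_u)|\big)\Big)<\infty.
\]
Fix $M$. Let $B'_M=\{\xi\in B':Z(\xi)\le M\}$, and let $U$ be the union of the cells of the points of $B'_M$. Define $y([G,v_i])=a_{v_i}$ on these cells and $y=x$ outside $U$. The cells are disjoint, so $y$ is a well-defined Borel rule. No edge joins different cells, so for $\xi\in B'_M$ the profile $y$ agrees with $a^\ast$ on $T$ and on all neighbors of $T$.

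By \eqref{eq:cells},
\begin{equation}\label{eq:Ubound}
\E\Big[\one_U([G,o])\Big(\|y_o\|_H^2+|f_o(y_o)|+\sum_{v\sim o}\big(|\psi_{ov}(y_o,x_v)|+|\psi_{ov}(y_o,y_v)|\big)\Big)\Big]\le M.
\end{equation}
If $[G,o]\notin U$, then $y_o=x_o$. In that case the only terms in the inner bracket that differ from those of $x$ are $|\psi_{ov}(x_o,y_v)|=|\psi_{vo}(y_v,x_o)|$ with $[G,v]\in U$. Their sum is integrable by \eqref{eq:MTP} and \eqref{eq:Ubound}. Hence $y\in\cK$, and Proposition~\ref{prop:increment} applies. Since $g(y)$ vanishes outside $U$, \eqref{eq:cells} yields
\[
\Phi(y)-\Phi(x)=\int_{B'_M}s_{v_1}S_T(a)\,\mu(d\xi)\le-\int_{B'_M}\theta\,d\mu.
\]
Let $M\to\infty$ and then $\eps\downarrow0$ to obtain the inequality. The last claim follows from Lemma~\ref{lem:cells}(i).
\end{proof}

The proof of part (i) below adapts the idea of \cite{EOCCR22} that simultaneous deviations of equivalent players are a second-order effect.

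\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) Let $x$ be a minimizer, and let $N_o$ be the set of neighbors of $o$ that are equivalent to $o$. Lemma~\ref{lem:improve} with $k=1$ shows that, almost surely,
\begin{equation}\label{eq:diagonal}
r_o(a)+\frac12\sum_{v\in N_o}\delta_{ov}(a,a)\ge0\quad\text{for all }a\in K.
\end{equation}
Fix $a\in K$, put $a_t=x_o+t(a-x_o)$, and define
\[
F(t,t'):=r_o(a_t)+r_o(a_{t'})+\sum_{v\in N_o}\delta_{ov}(a_t,a_{t'}),\qquad t,t'\in[0,1].
\]
Exchanging the two roots permutes the classes $[G,o,v]$ with $v\in N_o$, and by Lemma~\ref{lem:unimod} it preserves their multiplicities $n(o,v)$. Hence $F$ is symmetric.

Let $z$ be the profile that equals $a_{t'}$ on $N_o$ and $x$ elsewhere. By \eqref{eq:potential},
\[
F(t,t')=J_o(a_t,z_{-o})-J_o(x_o,z_{-o})+r_o(a_{t'}).
\]
So $F$ is convex in $t$, and by symmetry also in $t'$. Since $x_v=x_o$ on $N_o$, we have $F(0,0)=0$ and $F(1,0)=F(0,1)=r_o(a)$. Using \eqref{eq:diagonal} and then convexity in each variable,
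\[
0\le F(t,t)\le t^2F(1,1)+2t(1-t)\,r_o(a).
\]
Dividing by $t$ and letting $t\downarrow0$ gives $r_o(a)\ge0$.

(ii) Let $x$ be a quenched Nash equilibrium and $y\in\cK$. Then $r_o(y^t_o)\ge0$ almost surely. By convexity of $\Phi$ and Proposition~\ref{prop:increment},
\[
\Phi(y)-\Phi(x)\ge\frac{\Phi(y^t)-\Phi(x)}{t}\ge-\frac1{2t}\,\E\sum_{v\sim o}\delta_{ov}(y_o^t,y_v^t)^-.
\]
The right-hand side tends to zero by \eqref{eq:flat}.
\end{proof}

\section{Proof of Theorem~\ref{thm:forward}}\label{sec:proof-forward}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Clearly (ii) implies (iii). Each of the three statements holds for $k=\infty$ if and only if it holds for all finite $k$, so we assume that $k$ is finite. Step~1 shows that (i) implies (ii) and \eqref{eq:lower}. Steps~2--4 construct a counterexample to (iii) when (i) fails.

\medskip
\textbf{Step 1.} Fix $x\in\cK$. Let $T$ be a finite strict set and $v\in T$. If a neighbor $u'$ of $v$ is equivalent to some $u\in T$, then an automorphism maps the edge $vu'$ into $E(T)$. As $T$ has at most one vertex in each orbit, it maps $v$ to $v$ and $u'$ to $u$. Therefore
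\[
g_v(a^\ast)=r_v(a_v)+\frac12\sum_{u\in T,\ u\sim v}n(v,u)\,\delta_{vu}(a_v,a_u),
\]
and by \eqref{eq:haar},
\begin{equation}\label{eq:ST}
S_T(a)=\sum_{v\in T}\frac{r_v(a_v)}{s_v}+\sum_{uv\in E(T)}\frac{\delta_{uv}(a_u,a_v)}{s_{uv}}.
\end{equation}
In particular, $S_T$ is additive over the connected components of $T$, which are again strict. If $|T|\le k$, applying the definition of $\gamma\ge0$ to each component gives $S_T(a)\ge-\sum_{v\in T}\gamma_v/s_v$.

Now assume (i), and let $|A|\le k$ and $a\in K^A$. By \eqref{eq:Delta}, \eqref{eq:fold} and \eqref{eq:ST},
\begin{equation}\label{eq:unfold}
\Delta_A(a)=\sum_T\lambda_T\,S_T(a|_T)\ge-\sum_T\lambda_T\sum_{v\in T}\frac{\gamma_v}{s_v}=-\sum_{v\in A}\gamma_v.
\end{equation}
If $x$ is a minimizer, the right-hand side vanishes by Lemma~\ref{lem:improve}, which proves (ii). For general $x$, \eqref{eq:unfold} gives $R_o^{x,k}\le\sum_{v\in V_k(o)}\gamma_v$. Under the degree bound, \eqref{eq:MTP} then yields $\E R_o^{x,k}\le(D+1)^k\,\E\gamma_o$. Lemmas~\ref{lem:cells}(i) and~\ref{lem:improve} bound $\E\gamma_o$ by $(D+1)^{2k}(\Phi(x)-\inf_\cK\Phi)$, which proves \eqref{eq:lower}.

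\medskip
\textbf{Step 2.} Let $\ell_v$ be the number of neighbors of $v$ that are equivalent to $v$, and suppose that $\mu(\ell_o>0)>0$. Take $K=[-1,1]$, and let $\psi_{uv}(a,b)=h_{uv}(a,b)$ equal $ab/\ell_u$ for equivalent neighbors $u,v$ and zero otherwise.

If $k=1$, take $f_v(a)=-\frac14a^2\one_{\{\ell_v>0\}}$. Then $\Phi(y)=\frac14\E[y_o^2\one_{\{\ell_o>0\}}]$, so $x\equiv0$ is a minimizer. It is not $1$-stable, since $r_o(1)=-\frac14$ when $\ell_o>0$.

If $k\ge2$, take $f=0$, so that the game is bilinear. Then $\Phi(y)=\frac12\E[y_o^2\one_{\{\ell_o>0\}}]$, and again $x\equiv0$ is a minimizer. For equivalent neighbors $u,v$ we have $\Delta_{\{u,v\}}(1,-1)=-1/\ell_u<0$, so $x$ is not $k$-stable.

\medskip
\textbf{Step 3.} Suppose now that almost surely no two neighbors are equivalent, but that (i) fails. With positive probability, the root then lies in a connected set $A=\{v_1,\dots,v_m\}$, with $v_1=o$ and $m\le k$, for which \eqref{eq:fold} has no solution. Identify $A$ with $\{1,\dots,m\}$ and record the following data: the number $m$, the edge set $E(A)$, the family of strict subsets, the degrees of the $v_i$, and the rational numbers
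\[
s_i:=s_{v_i}/s_{v_1},\qquad s_{ij}:=s_{v_iv_j}/s_{v_1}.
\]
These data are Borel functions of $[G,v_1,\dots,v_m]$, take countably many values, and determine whether \eqref{eq:fold} is solvable. By Lemma~\ref{lem:cells}(i) and countable-to-one selection, there is a separated Borel set $B$ with $\mu(B)>0$ and a map $\xi\mapsto[G,v_1,\dots,v_m]$ as in Lemma~\ref{lem:cells}(ii), along which the data are constant and \eqref{eq:fold} is unsolvable.

By Farkas' lemma, there are real numbers $\alpha_i$ for $i\in A$ and $\beta_{ij}=\beta_{ji}$ for $ij\in E(A)$ such that
\begin{equation}\label{eq:farkas1}
P(T):=\sum_{i\in T}\alpha_i+\sum_{ij\in E(T)}\beta_{ij}\ge0\quad\text{for every strict }T\subset A,
\end{equation}
while
\begin{equation}\label{eq:farkas2}
\sum_{i\in A}s_i\alpha_i+\sum_{ij\in E(A)}s_{ij}\beta_{ij}<0.
\end{equation}
Define $P(T)$ by the same formula for all $T\subset A$, and let $M:=2\max_is_i\cdot\max_T|P(T)|$.

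Let $B_i\subset\Gs$ be the Borel set of types $[G,v_i]$ that arise from points of $B$. For $ij\in E(A)$, let $B_{ij}\subset\Gss$ be the Borel set of classes $[G,v_i,v_j]$ that arise in this way. For all other pairs $(i,j)$, let $B_{ij}=\emptyset$. Put
\[
\kappa^{ij}_{uv}:=\begin{cases}s_{ij}\beta_{ij}&\text{if }[G,u,v]\in B_{ij},\\ M&\text{otherwise.}\end{cases}
\]
Let $K\subset\R^m$ be the simplex with extreme points $0,e_1,\dots,e_m$, and define
\begin{align*}
f_v(a)&:=\sum_i\one_{B_i}([G,v])\,s_i\alpha_i\,a_i,\\
\psi_{uv}(a,b)=h_{uv}(a,b)&:=\sum_{i,j}\one_{B_i}([G,u])\,\one_{B_j}([G,v])\,\kappa^{ij}_{uv}\,a_ib_j.
\end{align*}
We have $\kappa^{ij}_{uv}=\kappa^{ji}_{vu}$, and vertices with type in $\bigcup_iB_i$ have bounded degree. So this is a bilinear game. Let $x\equiv0$, so that $\Phi(x)=0$. For $\xi\in B$, if each $v_i$ switches to $e_i$, then $\Delta_A$ equals the left-hand side of \eqref{eq:farkas2}. Hence $x$ is not $k$-stable.

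\medskip
\textbf{Step 4.} It remains to show that $\Phi(y)\ge0$ for every rule $y$. The function $\varphi_v:=f_v(y_v)+\frac12\sum_{u\sim v}\psi_{vu}(y_v,y_u)$ is bounded and vanishes outside the cells. By \eqref{eq:cells}, it suffices to show that
\[
\Psi:=\sum_{\eta\in C(\xi)}\frac{s_\xi}{s_\eta}\,\varphi(\eta)\ge0\quad\text{for a.e. }\xi\in B.
\]
No edge joins different cells, so $\Psi$ depends only on the actions $y(\eta)$ with $\eta\in C(\xi)$. No two neighbors are equivalent, so $\Psi$ is affine in each of these actions separately. We may therefore assume that they are all extreme points of $K$.

Let $T:=\{i:y([G,v_i])=e_i\}$. The vertices $v_i$ with $i\in T$ take different actions, so they are pairwise inequivalent. Since cells are disjoint, a type $\eta\in C(\xi)$ belongs to $B_i$ only if $\eta=[G,v_i]$. Thus only the types $[G,v_i]$ with $i\in T$ contribute, and
\[
\Psi=\sum_{i\in T}\alpha_i+\sum_{i,j\in T}\ \sum_{u\sim v_i,\ u\simeq v_j}\frac{\kappa^{ij}_{v_iu}}{2s_i}.
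\]
Again by disjointness of the cells, $[G,v_i,u]\in B_{ij}$ holds exactly when $ij\in E(A)$ and $[G,v_i,u]=[G,v_i,v_j]$. There are $n(v_i,v_j)=s_i/s_{ij}$ such vertices $u$, and together they contribute $\beta_{ij}/2$ for each ordered pair $(i,j)$. Every other term of the double sum equals $M/(2s_i)$.

If $T$ is strict, it follows that $\Psi\ge P(T)\ge0$ by \eqref{eq:farkas1}. If $T$ is not strict, some edge has both endpoints equivalent to vertices of $T$ and is equivalent to no edge of $E(T)$. After applying an automorphism, it has the form $v_iu$ with $u\simeq v_j$ and $i,j\in T$. It contributes $M/(2s_i)$, so $\Psi\ge P(T)+M/(2s_i)\ge0$ by the choice of $M$. Hence $x$ is a minimizer, and (iii) fails.
\end{proof}

\section{Proofs of Theorems~\ref{thm:gap} and \ref{thm:main}}\label{sec:proof-gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) We may assume that $R:=R^{x,k}$ is integrable. Let $A$ be finite with $|A|\le k$. Splitting $A$ into connected components shows that $\Delta_A(y|_A)\ge-R(A)$. On the other hand, by \eqref{eq:Delta},
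\[
\Delta_A(y|_A)=\sum_{v\in A}g_v(y)-\frac12\sum_{uv\in\partial A}\delta_{uv}(y_u,y_v)
\le\sum_{v\in A}g_v(y)+\frac12c(\partial A).
\]
Hence $q_v:=-2(g_v(y)+R_v)$ is $k$-feasible. By Propositions~\ref{prop:increment} and~\ref{prop:iota}(i),
\[
2\big(\Phi(x)-\Phi(y)-\E R_o\big)=\E q_o\le\iota_k(c).
\]

(ii) By Proposition~\ref{prop:iota}(i), there is a $k$-feasible $q$ with $|q|\le\bar c$ and $\E q_o=\iota_k(c)$. On $K=[0,1]$, with $h=\psi$, consider the two games
\begin{align}
f_v(a)&=\tfrac12(\bar c_v-q_v)\,a,&\psi_{uv}(a,b)&=-c_{uv}\,ab,\label{eq:gameI}\\
f_v(a)&=-\tfrac12q_v\,a,&\psi_{uv}(a,b)&=\tfrac12c_{uv}\,|a-b|.\label{eq:gameII}
\end{align}
In both, $|f_v|\le\bar c_v$ and $|\psi_{uv}|\le c_{uv}$, so every rule is admissible and Assumption~\ref{ass:mixed} holds. We also have $|\delta_{uv}|\le c_{uv}$: in \eqref{eq:gameI} because $\delta_{uv}(a,b)=-c_{uv}(a-x_u)(b-x_v)$, and in \eqref{eq:gameII} because $\psi_{uv}$ takes values in $[0,c_{uv}/2]$.

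Let $x\equiv0$, and let $A$ be finite with $|A|\le k$. In both games, for $A'\subset A$,
\[
\Delta_A(\one_{A'})=\tfrac12\big(c(\partial A')-q(A')\big)\ge0.
\]
In \eqref{eq:gameI}, $\Delta_A$ is affine in each coordinate, so its minimum over $[0,1]^A$ is attained at some $\one_{A'}$. In \eqref{eq:gameII}, $\Delta_A(a)=\int_0^1\Delta_A(\one_{\{a>t\}})\,dt$. So $x$ is $k$-stable in both games. Finally, for $y\equiv1$,
\[
\Phi(x)-\Phi(y)=\tfrac12\E q_o=\tfrac12\iota_k(c).
\]
By part (i), no rule has smaller potential than $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i), including the bilinear counterexample, is Theorem~\ref{thm:forward} for $k=\infty$ combined with Proposition~\ref{prop:fold}(iii).

For (ii), let $\mu$ be amenable, let $x$ be a ground state, and let $y\in\cK$. By Proposition~\ref{prop:increment}, setting $c_{uv}:=\delta_{uv}(y_u,y_v)^-$ on edges defines an edge weight. Proposition~\ref{prop:iota}(iii) gives $\iota_\infty(c)=0$, so $\Phi(x)\le\Phi(y)$ by \eqref{eq:upper}.

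If $\mu$ is not amenable, set $c_{uv}:=1/\max\{\deg(u),\deg(v)\}$ on edges. This weight is positive and satisfies $\bar c\le1$, so $\iota_\infty(c)>0$ by Proposition~\ref{prop:iota}(iii). With $k=\infty$, the game \eqref{eq:gameI} is then a bilinear game in which the ground state $x\equiv0$ is not a minimizer.
\end{proof}

\end{document}
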